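\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sp}{\mathcal{S}_+}
\newcommand{\nrm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{When Wishart Paths Meet:\\ Procrustes Bounds and Pathwise Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wishart process is the standard model of a randomly evolving Gram or covariance matrix.
Its stochastic differential equation determines its law, but whether it also determines its paths at the boundary of the positive semidefinite cone has remained open.
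We approach this question by comparing two solutions through the Procrustes distance between their factors.
For $D \times D$ matrices and $\alpha \ge D+1$ degrees of freedom, the squared distance is a supermartingale, which gives pathwise uniqueness from every initial value.
In the range $D-1 \le \alpha < D+1$, where the process hits the boundary, we prove pathwise uniqueness from every initial value of rank at least $D-1$.
In full generality the answer is negative: for an absolute constant $n_0$ and every integer $n_0 \le \alpha \le D-n_0$, the equation started from zero has no strong solution.
Our method also proves pathwise uniqueness for Swart's diffusion in the unit ball, for all values of its drift.
\end{abstract}

\section{Introduction}

Random positive semidefinite matrices that change over time appear in multivariate statistics, in random matrix theory and in models of stochastic volatility \citep{cuchiero2011}.
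The basic example is the Gram matrix $N_t^\top N_t$ of an $\alpha \times D$ matrix of independent Brownian motions.
\citet{bru1991} shows that it solves the \emph{Wishart equation}
\begin{align}
\label{eq:wishart}
dX_t = \sqrt{X_t}\, dB_t + dB_t^\top \sqrt{X_t} + \alpha I\, dt, \qquad X_0 = x,
\end{align}
where $B$ is a $D \times D$ Brownian motion, and uses this equation to define the process for non-integer $\alpha$.

The law of a solution is unique.
The question of \emph{pathwise uniqueness} asks whether two solutions with the same initial value and the same $B$ must coincide.
For $D=1$ they must, by the theorem of \citet{yamada1971}.
For $D \ge 2$, the square root fails to be Lipschitz wherever the rank changes, and the one-dimensional argument does not carry over.
This happens in three situations.
\begin{description}
\item[Singular start.]
If $\alpha \ge D+1$, the solution is positive definite at all positive times.
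When $x$ is singular, two solutions could still separate at time zero.

\item[Attainable boundary.]
If $D-1 \le \alpha < D+1$, the smallest eigenvalue reaches zero even when $x$ is positive definite.
This is the range in which Bru's theory gives only uniqueness in law.

\item[Low rank.]
If $\alpha$ is an integer below $D-1$, the solution has rank $\alpha$ at all positive times.
Started from zero, it must instantly select an $\alpha$-dimensional subspace.
\end{description}

Our starting point is a result on embedding models.
\citet{maystre2025} compare two Gram matrices by aligning their factors with the best orthogonal transformation.
Passing through the symmetric square root, they bound the remaining error with no assumption on the smallest singular value.
Equation~\eqref{eq:wishart} injects its noise through this same square root, and small singular values are the source of the difficulty.
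We therefore follow two solutions through their factors, and realign the factors at every instant.
The gain from realignment cancels most of the It\^o term that would otherwise drive the solutions apart.

\paragraph{Contributions.}
We prove that the Wishart equation with $\alpha \ge D+1$ does not expand the Procrustes distance in mean square (Theorem~\ref{thm:contract}).
We prove pathwise uniqueness for every $\alpha \ge D-1$ and every initial value of rank at least $D-1$ (Theorem~\ref{thm:boundary}), which settles the problem for positive definite initial values.
We also show that the statement for all admissible $(\alpha, x)$ is false (Theorem~\ref{thm:nostrong}).
Some pairs $(\alpha,x)$ with $\rank x \le D-2$ remain unclassified, and we describe them in Section~\ref{sec:conclusion}.

\subsection{Preliminaries and notation}

Let $\Sp$ be the cone of positive semidefinite $D \times D$ matrices and $\mathcal{O}_D$ the orthogonal group.
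We write $\nrm{\cdot}$ and $\ip{\cdot,\cdot}$ for the Euclidean or Frobenius norm and inner product, $\nrm{\cdot}_*$ for the sum of singular values, and $\sym(A) \doteq A + A^\top$.
The \emph{Procrustes distance} between $x, y \in \Sp$ is given by
\begin{align}
\label{eq:rho}
\rho(x,y)^2 \doteq \min_{Q \in \mathcal{O}_D} \nrm{QN - M}^2 = \nrm{N}^2 + \nrm{M}^2 - 2\nrm{NM^\top}_*,
\end{align}
where $N$ and $M$ are any square matrices with $N^\top N = x$ and $M^\top M = y$.
Theorem~1 of \citet{maystre2025} gives
\begin{align}
\label{eq:static}
\rho(x,y)^2 \le \sqrt{2k}\, \nrm{x-y} \qquad \text{if } \rank x \le k \text{ and } \rank y \le k.
\end{align}

A \emph{solution} of~\eqref{eq:wishart} is a continuous $\Sp$-valued process that satisfies the equation and is adapted to a filtration in which $B$ is a Brownian motion.
When we compare two solutions, they share this filtration.
A solution is \emph{strong} if it is adapted to the completed filtration of $B$.
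We use two standard facts.
\begin{enumerate}
\item A solution exists if and only if $\alpha \ge D-1$, or $\alpha \in \{0, \ldots, D-2\}$ and $\rank x \le \alpha$.
Its law is unique, and for integer $\alpha \ge \rank x$ it is the law of the Gram matrix of an $\alpha \times D$ Brownian motion \citep{bru1991, graczyk2018}.
\item If a solution exists and pathwise uniqueness holds, then the solution is strong, and it is a measurable function of its initial value and of $B$ \citep{yamada1971}.
\end{enumerate}
The \emph{drift} of an It\^o process is its $dt$ coefficient, and its \emph{noise} is its $dB$ term.

\section{Related work}

\paragraph{Procrustes distance.}
\citet{schoenemann1966} solves the minimization in~\eqref{eq:rho}.
The resulting metric is also known as the Bures--Wasserstein distance \citep{bhatia2019}.
The bound~\eqref{eq:static} rests on an extension of the inequality $\nrm{\sqrt{x}-\sqrt{y}}^2 \le \nrm{x-y}_*$ of \citet{powers1970}.

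\paragraph{Wishart and affine processes.}
\citet{bru1991} obtains a unique strong solution for $\alpha \ge D+1$ and non-degenerate initial values.
\citet{mayerhofer2011} extend this to a large class of matrix equations by proving that the boundary is never reached.
\citet{cuchiero2011} construct affine processes on $\Sp$ in law, under a condition that reduces to $\alpha \ge D-1$ for~\eqref{eq:wishart}.
\citet{graczyk2013} prove a Yamada--Watanabe theorem for the equations of the eigenvalues and eigenvectors.
Those equations are driven by a Brownian motion that depends on the eigenvectors, so pathwise uniqueness for~\eqref{eq:wishart} does not follow.
\citet{graczyk2019} find non-uniqueness in the eigenvalue system when eigenvalues may become negative, a possibility that we exclude.

\paragraph{Diffusions that degenerate at a boundary.}
\citet{swart2002} studies a diffusion in the unit ball whose noise vanishes like the square root of the distance to the sphere.
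He proves pathwise uniqueness for drift parameter $c \ge 1$ by exhibiting a distance that does not increase, and leaves $0<c<1$ open.
Theorem~\ref{thm:contract} follows the same strategy.
\citet{deblassie2004} reaches $c > 2(\sqrt{2}-1)$, and \citet{larsson2017} extend that argument to equations with tangential noise.

\paragraph{Two-point motions.}
The proof of Theorem~\ref{thm:nostrong} borrows two ideas from the theory of stochastic flows.
Copies of a solution that are independent given the noise detect whether the solution is strong \citep{lejan2002}, and a positive Lyapunov exponent keeps two such copies apart \citep{baxendale1988}.
Our work there consists in proving the required expansion.

\section{Pathwise uniqueness and its limits}
\label{sec:theory}

We take the three situations of the introduction in turn.
The first result bounds the Procrustes distance between two solutions at all times.

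\begin{theorem}
\label{thm:contract}
Let $\alpha \ge D+1$, and let $X$ and $Y$ solve~\eqref{eq:wishart} with the same Brownian motion and initial values $x, y \in \Sp$.
Then $\rho(X_t,Y_t)^2$ is a supermartingale.
In particular, for every $x \in \Sp$, pathwise uniqueness holds and the solution is strong.
\end{theorem}

\begin{proof}[Proof (sketch).]
Two optimally aligned factors receive differently rotated copies of the noise, which increases their distance.
Realigning them decreases it.
Both effects can be computed exactly from the singular value decomposition of $\sqrt{x}\sqrt{y}$, and positivity of the two square roots lets us compare them term by term.
Appendix~\ref{app:contract} contains the complete argument.
\end{proof}

The second result covers the range in which the boundary is attained.
It holds for the more general equation
\begin{align}
\label{eq:general}
dX_t = \sym\big(\sqrt{X_t}\, dB_t\, \Sigma\big) + b(X_t)\, dt, \qquad X_0 = x.
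\end{align}

\begin{theorem}
\label{thm:boundary}
Let $\Sigma$ be invertible, and let $b$ be a Lipschitz map from $\Sp$ to the symmetric matrices such that $v^\top b(y) v \ge (D-1)\nrm{\Sigma v}^2$ for all $y \in \Sp$ and $v \in \ker y$.
If $\rank x \ge D-1$, then pathwise uniqueness holds for~\eqref{eq:general}.
In particular, \eqref{eq:wishart} has a unique strong solution whenever $\alpha \ge D-1$ and $\rank x \ge D-1$.
\end{theorem}

\begin{proof}[Proof (sketch).]
Two eigenvalues never vanish together, so the square-root loss in the Powers--St{\o}rmer inequality comes only from the smallest eigenvalues $\lambda, \lambda'$ of the two solutions.
If the corresponding eigenvectors meet at angle $\theta$, the two rank-one parts are at distance $((\lambda-\lambda')^2 + 4\lambda\lambda' \sin^2\theta)^{1/2}$ in the norm $\nrm{\cdot}_*$.
A function of this shape has drift $O(\nrm{X-Y})$, however weak the inward push at the boundary.
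This controls $\lambda-\lambda'$ in $L^1$.
Passing to the other coordinates costs a logarithm, which Osgood's criterion tolerates.
The details are in Appendix~\ref{app:boundary}.
\end{proof}

The third result shows that the theorem of Yamada and Watanabe has no unconditional extension to~\eqref{eq:wishart}.

\begin{theorem}
\label{thm:nostrong}
There is an absolute constant $n_0$ with the following property.
If $\alpha$ is an integer with $n_0 \le \alpha \le D-n_0$, then~\eqref{eq:wishart} with $x=0$ has no strong solution, and pathwise uniqueness fails.
\end{theorem}

\begin{proof}[Proof (sketch).]
By scaling, a strong solution would force two copies driven by the same noise to satisfy $\nrm{X_t-Y_t}/t \to 0$ in probability.
However, a mismatch between their ranges creates a mismatch within the range, which in turn moves the ranges further apart.
When both $\alpha$ and $D-\alpha$ are large, this feedback gives the logarithm of a scale-invariant distance a positive mean drift.
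Appendix~\ref{app:nostrong} gives the proof.\end{proof}

\paragraph{Comparison to prior work.}
To our knowledge, the strongest earlier results for~\eqref{eq:wishart} are those of \citet{bru1991} and \citet{mayerhofer2011}, which need both $\alpha \ge D+1$ and a non-degenerate initial value.
Theorem~\ref{thm:contract} removes the second assumption.
Theorem~\ref{thm:boundary} removes the first, since no solution starts from a positive definite matrix when $\alpha < D-1$.
Near the boundary, $\alpha-D+1$ plays the role of Swart's parameter $c$, so Theorem~\ref{thm:boundary} also goes below the threshold of \citet{deblassie2004}.
Finally, Theorem~\ref{thm:nostrong} shows that the condition $\alpha \ge D+1$ in Theorem~\ref{thm:contract} is optimal up to an additive constant.

\section{Applications}

We record three consequences: stability in the initial value, strong solutions for volatility models, and an answer to Swart's question.

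\subsection{Perturbing a singular initial value}

The static bound~\eqref{eq:static} persists for all time, although the solutions immediately acquire full rank.

\begin{corollary}
In the setting of Theorem~\ref{thm:contract}, assume that $x$ and $y$ have rank at most $k$ and that $\nrm{x-y} \le \varepsilon$.
Then, for all $t, u > 0$,
\begin{align*}
\E\big[\rho(X_t,Y_t)^2\big] \le \sqrt{2k}\,\varepsilon,
\qquad
\Prob\Big(\sup_{s \ge 0} \rho(X_s,Y_s) \ge u\Big) \le \sqrt{2k}\,\varepsilon / u^2 .
\end{align*}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:contract} with~\eqref{eq:static} and the maximal inequality for nonnegative supermartingales.
\end{proof}

\subsection{Adding mean reversion}

Volatility models use~\eqref{eq:general} with an affine drift.

\begin{corollary}
Let $\Sigma$ be invertible, and let $b(y) = b_0 + My + yM^\top$ with $b_0 - (D-1)\Sigma^\top\Sigma \in \Sp$.
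If $\rank x \ge D-1$, then~\eqref{eq:general} has a unique strong solution.
\end{corollary}

\begin{proof}
\citet{cuchiero2011} show that a solution exists under this condition on $b_0$.
For $v \in \ker y$ we have $v^\top b(y) v = v^\top b_0 v$, so Theorem~\ref{thm:boundary} applies.
\end{proof}

\subsection{Diffusing in the unit ball}

\begin{corollary}
For every $m \ge 1$ and $c \ge 0$, pathwise uniqueness holds for
\begin{align*}
dX_t = -cX_t\, dt + \sqrt{2(1-\nrm{X_t}^2)}\, dB_t
\end{align*}
in the closed unit ball of $\R^m$.
\end{corollary}

\begin{proof}
The coefficients are locally Lipschitz in the open ball.
With $\lambda(x) \doteq 1-\nrm{x}^2$, we have
$d\lambda = -2\sqrt{2\lambda}\,\ip{X,dB} + (2c\nrm{X}^2 - 2m\lambda)\,dt$.
Lemma~\ref{lem:boundary} below therefore applies on $\{\nrm{x} > 1/2\}$, and the localization argument that follows its proof gives the claim.
\end{proof}

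\section{Conclusion \& future work}
\label{sec:conclusion}

The Wishart equation determines the paths of its solution from every positive definite initial value, and from every initial value when $\alpha \ge D+1$.
Started from zero, it fails to do so for all but a bounded number of the integers $\alpha < D-1$.

We do not decide pathwise uniqueness when $D-1 \le \alpha < D+1$ and $\rank x \le D-2$.
For integers $\alpha < D-1$, uniqueness is elementary if $\rank x = \alpha$ (Appendix~\ref{app:nostrong}, Step~1), and the only initial value of smaller rank that we treat is zero.
We have not computed $n_0$.
It would be interesting to locate the transition exactly, and to understand what randomness enters at time zero when the solution is not strong.

\appendix
\section{Proofs and additional theory}

Section~\ref{app:rank} identifies the ranks that a solution avoids.
Sections~\ref{app:contract} to~\ref{app:nostrong} prove the three theorems.

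\subsection{Ranks that are never attained}
\label{app:rank}

The following lemma is a variant of McKean's argument, as used by \citet{bru1991} and \citet{mayerhofer2011}.

\begin{lemma}
\label{lem:rank}
Let $X$ be an $\Sp$-valued It\^o process with $dX = \sym(N^\top dB) + b(X)\,dt$, where $N^\top N = X$.
Assume that $b$ is Lipschitz and that $v^\top b(y) v \ge \alpha \nrm{v}^2$ for all $y \in \Sp$ and $v \in \ker y$.
If $1 \le j \le D$ and $j(\alpha-D+j) \ge 2$, then almost surely there is no $t>0$ with $\dim\ker X_t = j$.
\end{lemma}

\begin{proof}
Order the eigenvalues as $\lambda_1 \le \cdots \le \lambda_D$, and set $\lambda_{D+1} = \infty$.
On $O_\varepsilon \doteq \{\lambda_{j+1}-\lambda_j > \varepsilon\}$, the function $f \doteq \lambda_1 + \cdots + \lambda_j$ and the corresponding spectral projection $\Pi$ are smooth.
In an eigenbasis, the entry $X_{ik}$ with $i \ne k$ has quadratic variation rate $\lambda_i+\lambda_k$.
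By second-order perturbation theory, $f(X)$ has quadratic variation rate $4f$ and drift
\begin{align*}
\tr(\Pi b(X)) - \sum_{i \le j < k} \frac{\lambda_k+\lambda_i}{\lambda_k-\lambda_i}
\ \ge\ j\alpha - j(D-j) - C_\varepsilon f \ \ge\ 2 - C_\varepsilon f .
\end{align*}
Here we compared $b(X)$ with $b(X - X\Pi)$ and used $\nrm{X\Pi} \le f$.

It follows that $f(X)$ does not vanish identically on any time interval spent in $O_\varepsilon$.
Moreover, $\log f(X)$ has drift at least $-C_\varepsilon$.
A continuous local martingale cannot converge to $-\infty$, so $f(X)$ cannot go from a positive value to zero while $X$ stays in $O_\varepsilon$.
Almost surely this holds from all rational starting times and for all rational $\varepsilon$.
If $\dim\ker X_t = j$ with $t>0$, then $f(X_t)=0$, and there are rationals $\varepsilon$ and $s<t$ such that $X \in O_\varepsilon$ on $[s,t]$ and $f(X_s)>0$.
This is a contradiction.
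\end{proof}

\subsection{Proof of Theorem~\ref{thm:contract}}
\label{app:contract}

Let $x$ and $y$ be positive definite, with $S \doteq \sqrt{x}$ and $T \doteq \sqrt{y}$.
Take a singular value decomposition $ST = \sum_i \nu_i u_i v_i^\top$, and set
\begin{align*}
p_i \doteq Su_i, \qquad q_i \doteq Tv_i, \qquad r_i \doteq \nrm{p_i-q_i}^2, \qquad s_i \doteq \nrm{u_i-v_i}^2 .
\end{align*}
Then $x = \sum_i p_ip_i^\top$, $y = \sum_i q_iq_i^\top$ and $\ip{p_i,q_j} = \nu_i\delta_{ij}$.
Thus the $p_i$ and $q_i$ are the rows of optimally aligned factors, and $\sum_i p_iq_i^\top/\nu_i = I$.

\begin{lemma}
\label{lem:drift}
At the point $(x,y)$, the drift of $\rho(X,Y)^2$ equals
\begin{align*}
\sum_{i=1}^D \Big[ (1+c_i)\, s_i - (\alpha-D+c_i)\, \frac{r_i}{\nu_i} \Big],
\qquad \text{where } c_i \doteq \sum_{j \ne i} \frac{\nu_i}{\nu_i+\nu_j}.
\end{align*}
Furthermore, $s_i \le r_i/\nu_i$ for every $i$.
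\end{lemma}

\begin{proof}
The function $\rho^2$ is smooth on positive definite pairs, so its drift depends only on the drift and noise of $(X,Y)$ at the given point.
Let $\beta \doteq \alpha-D$, and define
\begin{align*}
p_i(t) \doteq p_i + B_t^\top u_i + \frac{\beta t}{2\nu_i}\, q_i,
\qquad
q_i(t) \doteq q_i + B_t^\top v_i + \frac{\beta t}{2\nu_i}\, p_i .
\end{align*}
At $t=0$, the matrices $\sum_i p_i(t)p_i(t)^\top$ and $\sum_i q_i(t)q_i(t)^\top$ have noise $\sym(S\,dB)$ and $\sym(T\,dB)$, and both have drift $(D+\beta)I = \alpha I$.
We may therefore compute with them.

Let $Z_{ij} \doteq \ip{p_i(t),q_j(t)}$, which starts at $\diag(\nu_i)$.
For $Z$ near this matrix and $\Omega$ small and antisymmetric, up to third-order terms,
\begin{align*}
\tr(e^{\Omega}Z) = \tr Z + \sum_{i<j} \Big[ \Omega_{ij}(Z_{ji}-Z_{ij}) - \tfrac12(\nu_i+\nu_j)\Omega_{ij}^2 \Big].
\end{align*}
Maximizing over $\Omega$ gives $\nrm{Z}_*$.
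By~\eqref{eq:rho}, again up to third-order terms,
\begin{align}
\label{eq:expand}
\rho^2 = \sum_i \nrm{p_i(t)-q_i(t)}^2 - \sum_{i<j} \frac{(Z_{ij}-Z_{ji})^2}{\nu_i+\nu_j}.
\end{align}
The first sum has drift $\sum_i (Ds_i - \beta r_i/\nu_i)$.
The noise of $Z_{ij}-Z_{ji}$ is $\ip{u_iq_j^\top + v_jp_i^\top - u_jq_i^\top - v_ip_j^\top,\, dB}$.
For $i \ne j$, the orthogonality relations show that its quadratic variation rate is
\begin{align*}
\nrm{p_i}^2+\nrm{q_i}^2+\nrm{p_j}^2+\nrm{q_j}^2 - 2\nu_j\ip{u_i,v_i} - 2\nu_i\ip{u_j,v_j}
= r_i + r_j + \nu_j s_i + \nu_i s_j .
\end{align*}
The second sum in~\eqref{eq:expand} thus has drift $\sum_i [c_i r_i/\nu_i + (D-1-c_i)s_i]$.
Subtracting gives the formula.

For the inequality, drop the index $i$.
Since $Sq = \nu u$ and $Su = p$,
\begin{align*}
0 \le \ip{S(q-\sqrt{\nu}\,u),\, q-\sqrt{\nu}\,u} = \nu\big(\ip{u,p+q} - 2\sqrt{\nu}\big).
\end{align*}
Using $T$ in the same way gives $\ip{v,p+q} \ge 2\sqrt{\nu}$.
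Adding the two bounds and applying the Cauchy--Schwarz inequality, we obtain
$16\nu \le \nrm{u+v}^2\nrm{p+q}^2 = (4-s)(4\nu+r)$.
Hence $\nu s \le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
By Lemma~\ref{lem:rank}, both solutions are positive definite at all positive times.
By Lemma~\ref{lem:drift}, the drift of $\rho(X,Y)^2$ is then at most $(D+1-\alpha)\sum_i r_i/\nu_i \le 0$.
The process $\rho(X,Y)^2$ is continuous and dominated by $\tr X + \tr Y$, whose supremum over a bounded interval is integrable.
It is therefore a supermartingale on $[s,\infty)$ for every $s>0$, and we may let $s \to 0$.
Taking $x=y$ gives pathwise uniqueness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}
\label{app:boundary}

We first prove a criterion for equations in which a single scalar quantity is responsible for the failure of the Lipschitz condition.

\begin{lemma}
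\label{lem:boundary}
Consider solutions of $dX = A(X)\,dB + b(X)\,dt$ with values in a closed subset of $\R^m$, and let $O$ be a bounded, relatively open part of that subset.
Assume that $b$ is Lipschitz on $\bar O$, and that there are Lipschitz functions $\lambda \ge 0$, $e \ne 0$ and $\beta$ on $\bar O$ such that
\begin{enumerate}
\item every solution satisfies $d\lambda(X) = \sqrt{\lambda(X)}\,\ip{e(X),dB} + \beta(X)\,dt$ while it is in $O$, and
\item $\nrm{A(x)-A(y)} \le C\big(\nrm{x-y} + \big\lvert\sqrt{\lambda(x)}-\sqrt{\lambda(y)}\big\rvert\big)$ for all $x,y \in O$.
\end{enumerate}
Then two solutions with the same Brownian motion and the same initial value in $O$ agree until one of them leaves $O$.
\end{lemma}

\begin{proof}
Stop the solutions $X$ and $Y$ at that exit time, and fix a finite time horizon.
Constants $C$ may depend on the coefficients, on $O$ and on the horizon.
For $0<\varepsilon\le 1$, define
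\begin{align*}
\Delta &\doteq \nrm{X-Y}, & w &\doteq \lambda(X)-\lambda(Y), & r &\doteq \big\lvert\sqrt{\lambda(X)}-\sqrt{\lambda(Y)}\big\rvert,\\
\Theta &\doteq (\Delta^2+\varepsilon^2)^{1/2}, & \Lambda &\doteq \lambda(X)+\lambda(Y), & z &\doteq \Theta\Lambda,
\end{align*}
and let $g(t) \doteq \int_0^t \E[\Delta_s]\,ds$.
These quantities are bounded, and
\begin{align}
\label{eq:rw}
r\sqrt{\Lambda} \le \lvert w\rvert \le C\Theta .
\end{align}

\emph{Step 1: an $L^1$ bound on $w$.}
For a real It\^o process $Z$, write $dZ = \mu_Z\,dt + \ip{\sigma_Z,dB}$.
The assumptions and It\^o's formula give
\begin{align*}
\nrm{\sigma_w} &\le C(r+\Theta\sqrt{\Lambda}), & \nrm{\sigma_\Lambda} &\le C\sqrt{\Lambda}, & \nrm{\sigma_\Theta} &\le C(\Theta+r),\\
\lvert\mu_w\rvert &\le C\Delta, & \lvert\mu_\Lambda\rvert &\le C, & \lvert\mu_\Theta\rvert &\le C(\Theta+r^2/\Theta).
\end{align*}
By the product rule and~\eqref{eq:rw}, we get $\nrm{\sigma_z} \le C\Theta\sqrt{\Lambda}$ and $\lvert\mu_z\rvert \le C\Theta$.
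For $\eta>0$, the drift of $\phi \doteq (w^2+z^2+\eta)^{1/2}$ is
\begin{align*}
\frac{w\mu_w+z\mu_z}{\phi} + \frac{\nrm{z\sigma_w - w\sigma_z}^2}{2\phi^3} + \frac{\eta(\nrm{\sigma_w}^2+\nrm{\sigma_z}^2)}{2\phi^3}.
\end{align*}
The first term is at most $C\Theta$.
By~\eqref{eq:rw}, $\nrm{z\sigma_w - w\sigma_z} \le C\Theta\sqrt{\Lambda}\,(\lvert w\rvert+z)$, so the second term is at most $C\Theta z/\phi \le C\Theta$.
Since $r^2 \le \Lambda$, the third term is at most $C\eta\Lambda(\varepsilon^2\Lambda^2+\eta)^{-3/2}$.
This is bounded by $C/\varepsilon$ and tends to zero pointwise as $\eta \to 0$, including where $\Lambda=0$.
We have $\lvert w\rvert \le \phi$ and $\phi_0 \le C\varepsilon+\sqrt{\eta}$.
Taking expectations, and letting first $\eta \to 0$ and then $\varepsilon \to 0$, we find that $\E\lvert w_t\rvert \le Cg(t)$.

\emph{Step 2: closing the estimate.}
Let $M$ be the martingale part of $w$, and let a star denote the running maximum of the absolute value.
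Then $M^* \le C$, and $\E\lvert M_t\rvert \le Cg(t)$ by Step~1.
Doob's inequality gives $\Prob(M_t^*>u) \le Cg(t)/u$.
Integrating over $0 \le u \le C$,
\begin{align}
\label{eq:doob}
\E[M_t^*] \le C\,\omega(g(t)), \qquad \text{where } \omega(g) \doteq g\,(1+\log_+(1/g)).
\end{align}
Since $\nrm{e}$ is bounded below on $\bar O$, we have $r \le C(\nrm{\sigma_w}+\Delta)$ before the exit time.
Hence $\nrm{A(X)-A(Y)} \le C(\nrm{\sigma_w}+\Delta)$.
We apply the upper Burkholder--Davis--Gundy inequality to $X-Y$ and the lower one to $M$, and obtain
\begin{align*}
\E[\Delta_t^*] \le Cg(t) + C\,\E[M_t^*] + C\,\E\Big[\Big(\Delta_t^*\int_0^t\Delta_s\,ds\Big)^{1/2}\Big].
\end{align*}
The last term is at most $\frac12\E[\Delta_t^*] + Cg(t)$.
With~\eqref{eq:doob}, this yields $g' \le C\omega(g)$.
Because $g(0)=0$ and $\int_{0+} du/\omega(u) = \infty$, Osgood's criterion gives $g=0$.
\end{proof}

\paragraph{Localization.}
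Suppose that two solutions with the same initial value and the same Brownian motion stay in a union of countably many relatively open sets.
Suppose also that on each set, either the coefficients are Lipschitz or Lemma~\ref{lem:boundary} applies.
Then the solutions coincide.
Indeed, if $\zeta \doteq \inf\{t : X_t \ne Y_t\}$ is finite, both paths stay in one of these sets from a rational time $s \le \zeta$ until after $\zeta$, and $X_s=Y_s$.
For each set and each $s$, this has probability zero.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
The process $\Sigma^{-\top}X\Sigma^{-1}$ satisfies the assumptions of Lemma~\ref{lem:rank} with $N = \sqrt{X}\Sigma^{-1}$ and $\alpha = D-1$.
As $j(j-1) \ge 2$ for $j \ge 2$, every solution has rank at least $D-1$ at all times.

Near a positive definite matrix, the coefficients are Lipschitz.
Near a matrix of rank $D-1$, the smallest eigenvalue $\lambda(x)$ is simple.
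It is then smooth, and so are its eigenprojection $\Pi(x)$ and the matrix $\sqrt{x}-\sqrt{\lambda(x)}\,\Pi(x)$.
Hence
\begin{align*}
\nrm{\sqrt{x}-\sqrt{y}} \le \big\lvert\sqrt{\lambda(x)}-\sqrt{\lambda(y)}\big\rvert + C\nrm{x-y}.
\end{align*}
The noise of $\lambda(X)$ is $\sqrt{\lambda(X)}\,\ip{e(X),dB}$, where $e \doteq 2\Pi\Sigma^\top$ is smooth and nonzero.
Its drift is a Lipschitz function of $X$, because the covariation rates of the entries of $X$ are linear in $X$.
Lemma~\ref{lem:boundary} applies, and localization completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nostrong}}
\label{app:nostrong}

Write $n \doteq \alpha$ and $a \doteq D-n$, and let $\mathcal{M}$ be the manifold of matrices of rank $n$ in $\Sp$.
For $x \in \mathcal{M}$, negative powers are taken on the range and are zero on the kernel.
Let $P$ be the projection onto the range, $P^\perp \doteq I-P$ and $m_j \doteq \tr x^{-j}$, and let $\kappa$ be the largest eigenvalue of $x^{-1}$.
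Set
\begin{align*}
\ell \doteq a^2/D, \qquad k \doteq na/D, \qquad \tau \doteq c\,\ell,
\end{align*}
where $c \le 1/48$ is an absolute constant chosen in Step~4.
Note that $\min(n,a)/2 \le k \le a$ and $\tau \le a$.
In this section $C$ denotes absolute constants, and $C_D$ denotes constants that may depend on $D$ and $\tau$.

For the solution started from zero, $X_t/t$ is distributed as the Gram matrix of an $n \times D$ standard Gaussian matrix.
We use two known facts about this law, valid for $n \ge 2$ and $a \ge 4$.
By \citet{vonrosen1988},
\begin{align}
\label{eq:moments}
\E[m_1] = \frac{n}{a-1}, \qquad \E[m_2] = \frac{n(D-1)}{a(a-1)(a-3)}.
\end{align}
By \citet[Proposition~10.4]{halko2011}, for all $s \ge 1$,
\begin{align}
\label{eq:tails}
\Prob(\ell\kappa \ge e^2 s) \le s^{-(a+1)/2}, \qquad \Prob(\ell m_1 \ge 12ks) \le 4s^{-a/2}.
\end{align}

\paragraph{Step 1: a strong solution forces synchronization.}
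A solution with $\rank X_0 \le n$ always has rank at most $n$, since its law is that of a Gram matrix.
By Lemma~\ref{lem:rank}, it lies in $\mathcal{M}$ at all positive times.
The square root is locally Lipschitz on $\mathcal{M}$, so~\eqref{eq:wishart} has a unique strong solution from each point of $\mathcal{M}$.

Assume for contradiction that $X$ is a strong solution with $X_0=0$.
Let $Y_1$ be a copy of $X_1$ that is independent of $B$, and let $Y$ solve~\eqref{eq:wishart} for $t \ge 1$ with the same $B$.
Write $\mathcal{B}_s \doteq \sigma(B_u-B_s : u \ge s)$.
Given $\mathcal{B}_1$, the matrices $X_t$ and $Y_t$ are independent and identically distributed.
The marginal laws and the solution map on $\mathcal{M}$ both respect Brownian scaling, so
\begin{align}
\label{eq:sync}
t^{-2}\,\E\nrm{X_t-Y_t}^2 = 2t^{-2}\,\E\nrm{X_t-\E[X_t \mid \mathcal{B}_1]}^2 = 2\,\E\nrm{X_1-\E[X_1 \mid \mathcal{B}_{1/t}]}^2 \to 0
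\end{align}
as $t \to \infty$.
The limit follows from martingale convergence, because $X_1$ is a function of $B$.

\paragraph{Step 2: a scale-invariant distance.}
For $R \doteq (X+zI)^{-1}$ with $z$ constant, It\^o's formula gives
\begin{align}
\label{eq:dR}
dR = -\sym\big(R\sqrt{X}\,dB\,R\big) + \big[(\tr R)XR^2 + (\tr(XR)-n)R^2 + 2XR^3\big]dt.
\end{align}
The residue of $R$ at $z=0$ is $P^\perp$.
Integrating over a small circle, locally in time, we get
\begin{align}
\label{eq:dP}
dP = \sym\big(X^{-1/2}dB\,P^\perp\big) + \big(m_1P^\perp - aX^{-1}\big)dt.
\end{align}
From now on we take $z=\tau t$, which adds $-\tau R^2$ to the drift in~\eqref{eq:dR}.
Define
\begin{align*}
V_t \doteq \nrm{\Psi_t}^2, \qquad
\Psi_t \doteq \Big( \tfrac{1}{\sqrt2}(P_X-P_Y),\ \tau t\,P_X(R_X-R_Y)P_X \Big).
\end{align*}
Then $V_t \le 2D$, and $V_t$ depends only on $(X_t/t,Y_t/t)$.
By scaling, $\log V_t$ has drift $t^{-1}\Xi(X_t/t,Y_t/t)$, where $\Xi(x,y)$ is its drift at $t=1$.

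To bound $\Xi$, let $H \doteq 1+\nrm{x}+\nrm{y}+\nrm{x^{-1}}+\nrm{y^{-1}}$.
The identity $P_x^\perp(R_x-R_y) = (P_y-P_x)(\tau^{-1}I-R_y)$ gives $\tau\nrm{R_x-R_y} \le C\sqrt{V}$, and hence $\nrm{x-y} \le C_DH^2\sqrt{V}$.
By~\eqref{eq:dR} and~\eqref{eq:dP}, the drift and noise of $\Psi$ are sums of products of boundedly many factors.
Each product contains a difference $f(x)-f(y)$ or its trace, where $f$ is $C_DH^2$-Lipschitz on the union of the two spectra.
Such a difference has norm at most $C_DH^2\nrm{x-y}$.
So there is an absolute constant $k_0$ such that $\lvert\Xi\rvert$ and the quadratic variation rate of $\log V$ at $t=1$ are at most $C_DH^{k_0}$.
By~\eqref{eq:tails}, this bound is integrable once $a>2k_0$.

For a unit vector $v$ in the range of $Y_1$, we have $V_1 \ge \nrm{P_{X_1}^\perp v}^2$, which has a beta distribution.
Thus $\log V_1$ is integrable.
It follows that $V$ never vanishes, that the local martingale part of $\log V$ is a martingale, and that for all $T>1$,
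\begin{align}
\label{eq:logV}
\log(2D) \ \ge\ \E[\log V_T] = \E[\log V_1] + \int_1^T \E\big[\Xi(X_t/t,Y_t/t)\big]\,\frac{dt}{t}.
\end{align}

\paragraph{Step 3: the drift near the diagonal.}
Let $u \doteq \tau\kappa$ and $h \doteq \tau m_1/a$.
We claim that if $a$ exceeds an absolute constant, then $\liminf_{y\to x}\Xi(x,y) \ge \psi(x)$, uniformly on compact subsets of $\mathcal{M}$, where
\begin{align}
\label{eq:psi}
\psi(x) \doteq \min\Big\{ \frac{2\tau^2m_3}{(1+u)^4},\ \ a\kappa\Big(\frac{1}{8u^2}-C(1+h)^2\Big) \Big\} - C\kappa
\end{align}
and $C$ does not depend on $c$.

The map $\Psi$, its drift and its noise are smooth on $\mathcal{M}\times\mathcal{M}$ and vanish on the diagonal, and locally $\nrm{\Psi}$ is comparable to $\nrm{x-y}$.
We may thus replace every difference $f(x)-f(y)$ by the derivative $\delta f(x)$ along a tangent vector.
Choose a basis in which $x = \diag(\Gamma^{-2},0)$ with $\Gamma$ diagonal and positive, and split $B$ into blocks accordingly.
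A tangent vector consists of a symmetric change $E$ of $\Gamma$ and an $a \times n$ matrix $L$ that rotates the range.
With $K \doteq (I+\tau\Gamma^2)^{-1}$ and $G \doteq \Gamma^2K$, we have $R = \diag(G,\tau^{-1}I)$, $R\sqrt{x} = \diag(\Gamma K,0)$, and
\begin{align*}
\delta P &= \begin{bmatrix}0 & L^\top\\ L & 0\end{bmatrix}, &
\delta R &= \begin{bmatrix}J & -KL^\top/\tau\\ -LK/\tau & 0\end{bmatrix},\\
\delta x^{-1/2} &= \begin{bmatrix}E & \Gamma L^\top\\ L\Gamma & 0\end{bmatrix}, &
\delta(R\sqrt{x}) &= \begin{bmatrix}E' & \Gamma KL^\top\\ L\Gamma K & 0\end{bmatrix},
\end{align*}
where $J \doteq K\sym(\Gamma E)K$ and $E' \doteq K(E-\tau\Gamma E\Gamma)K$.
Entry by entry, one checks that
\begin{align}
\label{eq:entry}
\nrm{J}^2 \le 4\kappa\nrm{E}^2, \quad \lvert\tr J\rvert \le 2\sqrt{m_1}\nrm{E}, \quad \nrm{E'} \le \nrm{E}, \quad \sym(\Gamma E') = J-\tau\Gamma J\Gamma .
\end{align}
The diagonal entries of $K$ lie in $[1/(1+u),1]$, and those of $G$ are at most $\min(\kappa,1/\tau)$.
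In these terms, $V = \nrm{L}^2+\tau^2\nrm{J}^2$.
We use repeatedly that the quadratic variation rates of the entries of $\sym(U\,dB\,W)$ sum to $2\nrm{U}^2\nrm{W}^2+2\nrm{WU}^2$.

\emph{First component.}
By~\eqref{eq:dP}, the blocks $(1,1)$, $(1,2)$ and $(2,2)$ of the noise of $\delta P$ are
\begin{align*}
-\sym(\Gamma\,dB_{12}L), \qquad E\,dB_{12}+\Gamma L^\top dB_{22}-\Gamma\,dB_{11}L^\top, \qquad \sym(L\Gamma\,dB_{12}).
\end{align*}
They contribute $a\nrm{E}^2+2m_1\nrm{L}^2+(2a+2)\nrm{L\Gamma}^2$ to the drift of $\frac12\nrm{\delta P}^2$.
Block $(1,2)$ of the drift of $\delta P$ is $-m_1L^\top-a\Gamma^2L^\top$, which contributes $-2m_1\nrm{L}^2-2a\nrm{L\Gamma}^2$.
Hence $\frac12\nrm{\delta P}^2$ has drift at least $a\nrm{E}^2$.
Its noise coefficient has norm at most $2\nrm{E}\nrm{L}+4\sqrt{\kappa}\nrm{L}^2$.

\emph{Second component.}
We have $P\,\delta R\,P = \diag(J,0)$.
By~\eqref{eq:dR}, \eqref{eq:dP} and the identity $I-K=\tau G$, block $(1,1)$ of its noise is
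\begin{align}
\label{eq:noiseJ}
-\sym\big(E'dB_{11}G+\Gamma K\,dB_{11}J+\Gamma KL^\top dB_{21}G+\Gamma G\,dB_{12}LK\big).
\end{align}
The $dB_{12}$ term alone has total quadratic variation rate at least $2(1+u)^{-4}m_3\nrm{L}^2$.

Block $(1,1)$ of its drift is the sum of three terms.
The first is the derivative of block $(1,1)$ of the drift of $R$.
With $g \doteq \tr G \le m_1$, that block is
\begin{align*}
(g+a/\tau)\,G-(a-2+\tau+2\tau g)\,G^2-2\tau G^3 .
\end{align*}
The second comes from the drift of $P$ and equals $-a\sym(\Gamma^2J)$.
The third is the covariation of $P$ with $\delta R$.
In block $(1,2)$, the noise of $P$ is $\Gamma\,dB_{12}$, and the only $dB_{12}$ term in the noise of $\delta R$ is $-E'dB_{12}/\tau$.
The third term is therefore $-(a/\tau)\sym(\Gamma E')$.
The covariation of the two factors $P$ does not contribute, because block $(2,2)$ of $\delta R$ is zero.
Using~\eqref{eq:entry}, the sum is
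\begin{align*}
\mathcal{D} ={}& (\tr J)(G-2\tau G^2)+gJ+a\Gamma J\Gamma-a\sym(\Gamma^2J)\\
&-(a-2+\tau+2\tau g)\sym(GJ)-2\tau(G^2J+GJG+JG^2).
\end{align*}
Since $\nrm{G-2\tau G^2} \le \sqrt{\kappa m_1}$, $\tau \le a$ and $\tau g \le ah$, we get
\begin{align*}
2\tau^2\ip{J,\mathcal{D}}
&\ge -4ah\sqrt{\kappa}\,\nrm{E}\,\tau\nrm{J} - Ca\kappa(1+h)\,\tau^2\nrm{J}^2\\
&\ge -\tfrac{a}{4}\nrm{E}^2 - Ca\kappa(1+h)^2\,\tau^2\nrm{J}^2 .
\end{align*}

\emph{Both components together.}
The explicit factor $t$ in $\Psi_t$ only increases the drift of $V$, which is therefore at least
\begin{align*}
\tfrac{3a}{4}\nrm{E}^2+2(1+u)^{-4}\tau^2m_3\nrm{L}^2-Ca\kappa(1+h)^2\tau^2\nrm{J}^2 .
\end{align*}
By~\eqref{eq:noiseJ} and the bound for the first component, the noise coefficient of $V$ has norm at most $C(\nrm{E}\sqrt{V}+\sqrt{\kappa}\,V)$.
The It\^o correction for $\log V$ is thus at least $-C\nrm{E}^2/V-C\kappa$.
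For $a \ge 4C$, a term $\frac{a}{2}\nrm{E}^2/V$ remains, and by~\eqref{eq:entry},
$\frac{a}{2}\nrm{E}^2 \ge \frac{a\kappa}{8u^2}\,\tau^2\nrm{J}^2$.
The weights $\nrm{L}^2/V$ and $\tau^2\nrm{J}^2/V$ sum to one, which proves the claim.

\paragraph{Step 4: the mean drift is positive.}
Let $\xi \doteq \max(1,\ell\kappa,\ell m_1/k)$, so that $u,h \le c\,\xi$.
By~\eqref{eq:tails}, $\Prob(\xi \ge 12s) \le 5s^{-a/2}$ for $s \ge 1$.
For $a \ge 8$, this gives $\E[\xi] \le C$ and $\E[\xi^3\mathbf{1}_{\xi>48}] \le C2^{-a}$.
Note also that $\tau^2m_3 \le \tau^2\kappa^2m_1 = uh\,a\kappa$.

If $\xi \le 48$, then $u,h \le 48c \le 1$.
We fix $c$ so small that the second argument of the minimum in~\eqref{eq:psi} is then at least $a\kappa$.
In that case the minimum is at least $\tau^2m_3/8$.
If $\xi>48$, the minimum is at least $-Ca\xi^3/\ell$, and $\tau^2m_3 \le a\xi^3/\ell$.
In both cases,
\begin{align*}
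\psi \ \ge\ \tau^2m_3/8 - C\xi/\ell - Ca\,\xi^3\mathbf{1}_{\xi>48}/\ell .
\end{align*}
By~\eqref{eq:moments}, $\E[m_1] \ge k/\ell$ and $\E[m_2] \ge \E[m_1]/\ell$.
The Cauchy--Schwarz inequality gives $\E[m_3] \ge \E[m_2]^2/\E[m_1] \ge k/\ell^3$.
Therefore
\begin{align*}
\ell\,\E[\psi(X_1)] \ \ge\ c^2k/8 - C - Ca2^{-a},
\end{align*}
which is positive as soon as $\min(n,a)$ is at least a suitable absolute constant $n_0$.

\paragraph{Step 5: conclusion.}
Both $X_t/t$ and $Y_t/t$ have the law of $X_1$.
By Step~2, the variables $\Xi(X_t/t,Y_t/t)-\psi(X_t/t)$ are uniformly integrable.
By~\eqref{eq:sync} and Step~3, their negative parts tend to zero in probability.
Hence
\begin{align*}
\liminf_{t\to\infty}\ \E\big[\Xi(X_t/t,Y_t/t)\big] \ \ge\ \E[\psi(X_1)] \ >\ 0,
\end{align*}
and the right-hand side of~\eqref{eq:logV} tends to infinity with $T$.
This contradiction shows that there is no strong solution.
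Since a solution exists, pathwise uniqueness must fail. \qed

\end{document}
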